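\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{Ass}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\sd}{\mathsf d}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\spec}{\operatorname{spec}}

\title{\bf A Triple-Logarithmic Finite-Size Law for Leader-Follower Linear-Quadratic Stochastic Graphon Games on Dense Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
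This paper determines how fast perturbations grow when $N$ followers on a dense network use the equilibrium feedback of a discounted leader-follower linear-quadratic stochastic graphon game. Let $\Lambda(p)$ be the $p$-th moment Lyapunov exponent of one follower's closed loop. We assume that this closed loop is irreducible with $\Lambda''(1)>0$, that the diffusion coefficient and the coupling are nondegenerate, and that the graphon aggregate of the continuum model grows at a rate below $\Lambda(1)$. The almost sure growth rate of the network is then
\[
\Lambda(1)+\big(\Lambda'(1)-\Lambda(1)\big)\frac{\log\log\log N+O(1)}{\log N}.
\]
The graphon and the coupling enter only through the $O(1)$ term. Under the same conditions on the closed loop, the diffusion and the coupling, an equilibrium with a stable aggregate remains stable on large networks if and only if $\Lambda(1)<0$; the critical case is unstable. The same law is proved for the random multiplier model of globally coupled chaos, when the multipliers are regular and their signs cancel sufficiently. This disproves, for that model, the $c/\log N$ correction predicted by Takeuchi, Chat\'e, Ginelli, Politi and Torcini.
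\end{abstract}

\section{Introduction}

{\it Mean-field games}, due to Lasry and Lions \cite{LL} and Huang et al.\ \cite{HMC}, replace a large population of symmetric players by a continuum. Graphon games keep track of a network of interactions in this limit; see Parise and Ozdaglar \cite{PO}, Caines and Huang \cite{CH}, and Aurell et al.\ \cite{ACL} for the {\it linear-quadratic} (LQ) case. In these models the players' individual noises average out, so the aggregate seen by a player is deterministic.

Stochastic LQ Stackelberg games were studied by Yong \cite{Yong}, and with many followers by Moon and Ba\c{s}ar \cite{MB}. Chen and Shi \cite{CS1} introduced their graphon version, in which a follower's diffusion coefficient depends on its state, its control and its graphon aggregate. They asked how this model relates to games with finitely many followers. In \cite{CS2} they showed that, on a fixed horizon, the continuum equilibrium gives an approximate equilibrium of the finite game. Long-time results for graphon systems have been obtained under dissipativity or mean-square stabilizability, by Bayraktar and Wu \cite{BW} and Bayraktar et al.\ \cite{BCJ}. Followers who discount the future need not stabilize their second moments, however. With state-dependent noise, a single follower can then occasionally become large enough to move the whole network.

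The same effect is at the center of an open problem on globally coupled chaos. Takeuchi et al.\ \cite{T} modeled the tangent dynamics of $N$ coupled chaotic maps by
\begin{equation}\label{RM}
v^j_{t+1}=\mu^j_t\Big[(1-\epsilon)v^j_t+\frac{\epsilon}{N}\sum_{i=1}^Nv^i_t\Big],\qquad j=1,\dots,N,
\end{equation}
with i.i.d.\ multipliers $\mu^j_t$. They predicted that the top Lyapunov exponent is $\lambda_\infty+c/\log N+O(1/\log^2N)$, where $\lambda_\infty$ exceeds the exponent of a single unit. For positive multipliers, Velasco et al.\ \cite{V} found power-law corrections instead, by heuristic and numerical methods. They left the scaling law for multipliers of both signs as an open problem. Related rigorous work treats positive independent weights on the edges of the complete graph (Comets et al.\ \cite{CMR}), or lets $N\to\infty$ before $t\to\infty$ (Ahmad and Tanzi \cite{AT}).

We now describe the problem; details are given in Section 3. Suppose that $N$ followers, linked by weights $g_{ij}\in[0,1/N]$, use the equilibrium feedback of the discounted version of the game in \cite{CS1}. A perturbation of their states solves the {\it stochastic differential equation} (SDE)
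\begin{equation}\label{SDE}
\dd X^j_t=(AX^j_t+CU^j_t)\dd t+(DX^j_t+FU^j_t)\dd W^j_t,\qquad U^j_t:=\sum_{i=1}^Ng_{ji}X^i_t,
\end{equation}
where $A,C,D,F$ are the closed-loop matrices and the $W^j$ are independent Brownian motions. Let $\gamma_N$ be the top Lyapunov exponent of \eqref{SDE}. Let $\Lambda(p)$ be the growth rate of the $p$-th moment of an uncoupled follower. Under assumptions (S1)--(S4) below, which are the conditions summarized in the abstract, we prove
\begin{equation}\label{law}
\gamma_N=\Lambda(1)+H\,\frac{\log\log\log N+O(1)}{\log N},\qquad H:=\Lambda'(1)-\Lambda(1)>0.
\end{equation}
The simplest case is the scalar system $\dd X^j=-N^{-1}\sum_iX^i\,\dd t+X^j\dd W^j$. Without coupling, each coordinate decays at rate $1/2$, and the coupling damps the average. Yet $\gamma_N=(\log\log\log N+O(1))/(2\log N)$, which is positive for large $N$.

The following heuristic explains \eqref{law}. Take $\Lambda(1)=0$ and put $\tau=\log N$. Among $N$ followers of size $1/N$, about $1/y$ reach size $y$. They do so near time $\tau/H$, in a window of length about $\sqrt\tau$. For $\tau^{-1/2}\ll y\ll1$ these excursions rarely overlap, so they do not cancel in the aggregate. Each one passes a total mass of order $y$ back to the population. There are about $\log\tau$ dyadic values of $y$, and each returns a mass of order one. The total mass is therefore multiplied by about $\log\tau$ in time $\tau/H$.

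Rare excursions also produce an iterated logarithm in the theory of noisy fronts of Brunet et al.\ \cite{BDMM}. Here the main difficulty is that \eqref{SDE} preserves no order, so contributions can cancel. We rule out cancellation by resampling pieces of the noise.

Section 2 collects facts about graphons and about a single follower. Section 3 formulates the problem and estimates the state equation. Section 4 treats the game, using the general theorem that is proved in Section 5. Section 6 concludes.

The paper makes three contributions.

(1) We prove matching upper and lower bounds in \eqref{law} under (S1)--(S4), for every nonzero initial state. The states may be vectors, the coupling may enter both the drift and the diffusion, and the dense network need not be regular.

(2) For closed loops satisfying (S2) and (S3), we decide exactly when an equilibrium with a stable aggregate is almost surely stable on large dense networks. The sign of the correction in \eqref{law} settles the critical case. We also give a game with an explicit critical discount rate.

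(3) We prove the same law for \eqref{RM} when $\mu$ has a bounded density, $|\mu|$ has moments of all real orders, and $|\E\mu|<(1-\epsilon)\E|\mu|$. This answers the question of \cite{V} for the multiplier model in this regime, which contains the parameters simulated in \cite{T}. For those parameters the predicted limit is correct, but the predicted constant $c$ must be replaced by a quantity that diverges.

\section{Preliminaries}

The letters $c$ and $K$ denote small and large positive constants. They may change from line to line and never depend on $N$ or on the initial state. Constants with a numerical subscript keep their values.

\subsection{Graphons and dense networks}

A graphon is a symmetric measurable function $G:I\times I\to[0,1]$, where $I=[0,1]$. It acts on $L^2(I)$ as the compact self-adjoint operator $GX^u=\int_IG(u,v)X^v\dd v$. In particular $0\in\spec G\subset[-1,1]$. A network is a matrix $G_N=(g_{ij})_{i,j\le N}$.

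\begin{Ass}[S1]
The matrices $G_N$ are symmetric, $0\le g_{ij}\le1/N$, and $\sum_jg_{ij}\ge\delta$ for all $i$, where $\delta>0$ does not depend on $N$.
\end{Ass}

Throughout, $\Sigma\subset[-1,1]$ is a compact set that contains the nonzero eigenvalues of $G_N$ for all large $N$. We write $G_N\to G$ if the step graphons with values $Ng_{ij}$ converge to $G$ in operator norm. For graphons this is equivalent to convergence in cut norm; see \cite{Lov} for background. If $G_N\to G$, we may take for $\Sigma$ any compact neighborhood of $\spec G$ in $[-1,1]$.

\subsection{Moment Lyapunov exponents}

Let $A,D$ be real $n\times n$ matrices and $W$ a scalar Brownian motion. Define
\[
\dd\Phi_t=A\Phi_t\dd t+D\Phi_t\dd W_t,\quad\Phi_0=\mathrm{Id},\qquad
\Lambda(p):=\lim_{t\to\infty}\frac1t\log\E\|\Phi_t\|^p\quad(p\ge0),
\]
and $\Phi_{t,s}:=\Phi_t\Phi_s^{-1}$. The function $\Lambda$ is finite and convex, with $\Lambda(0)=0$.

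\begin{Ass}[S2]
The only subspaces invariant under both $A$ and $D$ are $\{0\}$ and $\R^n$. Moreover, $\Lambda''(1)$ exists and is positive.
\end{Ass}

By convexity, (S2) gives $H=\Lambda'(1)-\Lambda(1)>0$. If $n=1$, (S2) just says $D\ne0$. In general, $\Lambda$ is analytic under a H\"ormander condition \cite{AOP}, but we will not use this. The next lemma adapts known arguments for irreducible families of matrices \cite{Feng,Pro}.

\begin{lemma}\label{moments}
Assume (S2). The following hold with constants uniform in $p\in[\frac12,2]$.

(1) For fixed $0\le s_1<s_2$, all $n\times n$ matrices $L$ and all $v\in\R^n$, we have $\int_{s_1}^{s_2}\E|L\Phi_sv|^p\dd s\ge c\|L\|^p|v|^p$.

(2) For $t\ge0$, we have $\E|\Phi_tv|^p\ge ce^{t\Lambda(p)}|v|^p$ and $\E\|\Phi_t\|^p\le Ke^{t\Lambda(p)}$.

(3) For $p\ge1$ there is a norm $\psi_p$ such that $c|v|\le\psi_p(v)\le K|v|$ and $\E\psi_p(\Phi_kv)^p=e^{k\Lambda(p)}\psi_p(v)^p$ for all integers $k\ge0$.
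\end{lemma}

\begin{proof}
(1) By Jensen's inequality and compactness, it suffices to show that the integral is positive when $p=\frac12$, $L\ne0$ and $v\ne0$. Otherwise $L\Phi_sv=0$ on $[s_1,s_2]$ almost surely. Its drift and diffusion coefficients then vanish as well. By induction, $Lw\Phi_sv=0$ for every product $w$ of factors $A$ and $D$. The vectors $w\Phi_sv$ span a nonzero invariant subspace, so $L=0$, a contradiction.

(2) The function $m(t)=\E\|\Phi_t\|^p$ is submultiplicative, so $m(t)\ge e^{t\Lambda(p)}$. Apply (1) with $L$ an independent copy of $\Phi_t$. This gives
\[
K\E|\Phi_tv|^p\ge\int_0^1\E|\Phi_{t+s}v|^p\dd s\ge c\,m(t)|v|^p.
\]
The lower bound follows, and so does $m(t+t')\ge c\,m(t)m(t')$. Hence $c\,m$ is supermultiplicative, and $c\,m(t)\le e^{t\Lambda(p)}$.

(3) The functions $v\mapsto\big(\frac1m\sum_{k<m}e^{-k\Lambda(p)}\E|\Phi_kv|^p\big)^{1/p}$ are norms. By (2), they are uniformly equivalent to $|\cdot|$ and satisfy the required identity for $k=1$ up to an error $K|v|^p/m$. Any subsequential limit as $m\to\infty$ has the stated properties.
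\end{proof}

Suppose now that $\Lambda(1)=0$, and write $\psi=\psi_1$. For $v\ne0$ put $S_k:=\log(\psi(\Phi_kv)/\psi(v))$. Let $\Q_v$ be the size-biased law, which has density $e^{S_k}$ on the noise up to time $k$. Under $\Q_v$, given the past at time $k$, the later increments of $S$ have the law of $S$ under $\Q_{\Phi_kv}$. By Lemma \ref{moments},
\begin{equation}\label{laplace}
ce^{k\Lambda(1+z)}\le\E^{\Q_v}e^{zS_k}\le Ke^{k\Lambda(1+z)},\qquad-\tfrac12\le z\le1.
\end{equation}
Also $\E^{\Q_v}e^{qS_1}\le K_q$ for every $q>0$. The next bound is in the spirit of estimates for controlled martingales \cite{AZ}.

\begin{lemma}\label{anti}
Assume (S2) and $\Lambda(1)=0$. There is $a\in(0,1]$ such that $\Q_v(|S_k-s|\le1)\le Kk^{-a}$ for all $v\ne0$, $s\in\R$ and $k\ge1$.
\end{lemma}

\begin{proof}
Let $Y_k=(S_k-Hk)/\sqrt k$. By \eqref{laplace} and Taylor's formula, for each fixed $z\in\R$ and all large $k$,
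\[
ce^{\Lambda''(1)z^2/2}\le\E^{\Q_v}e^{zY_k}\le Ke^{\Lambda''(1)z^2/2},
\]
with $c,K$ independent of $z$ and $v$. Taking $z=\pm1$, we find $b$ with $\E^{\Q_v}|Y_k|\le b/12$. The Paley--Zygmund inequality for $e^{zY_k}$, with $z$ large, gives $\Q_v(Y_k\ge2b)\ge c$. Fix $t_0$ such that both bounds hold for all $k\ge t_0$ and all $v$.

Let $f(y)=\min(1,b/|y|)$, and let $Y$ be any variable satisfying these two bounds. If $|y|\ge b$, then
\[
\E f(4y+\sqrt{15}\,Y)\le\PP(4|Y|\ge|y|)+\frac b{3|y|}\le\frac23f(y).
\]
If $|y|<b$, then $f(4y+\sqrt{15}\,Y)\le\frac12$ on $\{Y\ge2b\}$. Hence $\E f(4y+\sqrt{15}\,Y)\le(1-c)f(y)$ for all $y$.

We may assume $k\ge t_0$. Put $t_i=16^it_0$, let $m$ be the largest index with $t_m\le k$, and set $y_i=(S_{k-t_i}+Ht_i-s)/\sqrt{t_i}$. Then $y_{i-1}=4y_i+\sqrt{15}\,Y$, where $Y$ satisfies the two bounds conditionally on the past at time $k-t_i$. Thus $\E^{\Q_v}f(y_0)\le(1-c)^m\le Kk^{-a}$ for some $a\in(0,1]$. Finally, $S_k-s=\sqrt{t_0}\,(y_0+Y)$ with $Y$ of the same kind. By Markov's inequality, the probability of $|S_k-s|\le1$ given the past at time $k-t_0$ is at most $Kf(y_0)$.
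\end{proof}

\section{Problem formulation}

\subsection{Notations}

For $x=(x^j)\in(\R^n)^N$ put $\|x\|_p=(\sum_j|x^j|^p)^{1/p}$. For a random vector, $\|\cdot\|_{L^p}$ is the norm in $L^p(\PP)$. Matrices of size $n\times n$ act on each $x^j$, and $G_N$ acts on the index $j$. The largest real part of an eigenvalue of a matrix $L$ is denoted by $\mathrm s(L)$. The filtration of $W^1,\dots,W^N$ is $(\cF_t)$, and $\Phi^j$ is the copy of $\Phi$ driven by $W^j$. We set
\[
\tau:=\log N,\qquad\ell:=\lceil\tau^{3/4}\rceil,\qquad\chi(x):=\|x\|_2+\sqrt N\|G_Nx\|_2.
\]
Under (S1), $\chi(x)\le2\|x\|_1$. All statements about networks are for sufficiently large $N$. We use repeatedly that $e^{c\ell}$ exceeds every power of $\tau$, while $e^{K\ell}=N^{o(1)}$.

\subsection{Formulation of the problem}

We take the model of \cite{CS1}, on the same rich Fubini extension, with constant coefficients and a discount rate $\rho>0$. The states of follower $u\in I$ and of the leader satisfy
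\begin{align*}
\dd X^{f,u}&=(A^fX^{f,u}+B^f\alpha^{f,u}+C^fGX^{f,u}+b^f)\dd t\\
&\qquad+(D^fX^{f,u}+E^f\alpha^{f,u}+F^fGX^{f,u}+\sigma^f)\dd W^{f,u},\\
\dd X^l&=(A^lX^l+B^l\alpha^l+C^lM^f+b^l)\dd t+(D^lX^l+E^l\alpha^l+F^lM^f+\sigma^l)\dd W^l,
\end{align*}
where $M^f=\int_IX^{f,u}\dd u$. With $|v|_Q^2=v^\top Qv$, the costs are
\begin{align*}
J^{f,u}&=\frac12\E\int_0^\infty e^{-\rho t}\Big\{\big|(X^{f,u}_t,GX^{f,u}_t,X^l_t)\big|^2_{Q^f}+|\alpha^{f,u}_t|^2_{R^f}\Big\}\dd t,\\
J^l&=\frac12\E\int_0^\infty e^{-\rho t}\Big\{\big|(X^l_t,M^f_t)\big|^2_{Q^l}+|\alpha^l_t|^2_{R^l}\Big\}\dd t.
\end{align*}
Each control is adapted to the player's own initial state and noise, and is square integrable with weight $e^{-\rho t}$. In a Stackelberg-Nash equilibrium, the followers play a Nash response to $\alpha^l$, and $\alpha^l$ minimizes $J^l$ given this response.

In Section 4.1 the behavior of such an equilibrium on a finite network is reduced to \eqref{SDE}. We impose the following conditions on that equation.

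\begin{Ass}[S3]
$(C,F)\ne(0,0)$, and $D+\lambda F$ is invertible for every $\lambda\in\Sigma\cup\{0\}$.
\end{Ass}

\begin{Ass}[S4]
$\mathrm s(A+\lambda C)<\Lambda(1)$ for every $\lambda\in\Sigma$.
\end{Ass}

\begin{dfn}
The growth rate $\gamma_N$ of the network is the almost sure limit of $t^{-1}\log\|\mathbf\Phi_t\|$, where $\mathbf\Phi_t$ is the fundamental matrix of \eqref{SDE}. The network is stable if $\gamma_N<0$.
\end{dfn}

The limit exists and is deterministic by the Furstenberg--Kesten theorem.

\subsection{Estimates for the state equation}

In this subsection we assume (S1)--(S3). Let $X$ solve \eqref{SDE} from a deterministic $x\ne0$. Put $\xi=DX+FU$, $\mathbf A=A+CG_N$ and $\Gamma(t)=G_Ne^{t\mathbf A}$. All entries of $G_N^k$, $k\ge1$, lie in $[0,1/N]$. Hence the $n\times n$ blocks of $\Gamma$ satisfy
\begin{equation}\label{kernel}
\|\Gamma^{ji}(t)\|\le e^{Kt}/N,\qquad\|\Gamma^{ji}(t)-g_{ji}\mathrm{Id}\|\le Kt/N\quad(t\le1).
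\end{equation}
Variation of constants gives
\begin{equation}\label{voc}
U^j_t=(\Gamma(t)x)^j+\sum_i\int_0^t\Gamma^{ji}(t-s)\xi^i_s\,\dd W^i_s.
\end{equation}
For $z\in\R^n$ and an input $w$, let $Z^{z,w}$ solve the equation of a single follower,
\begin{equation}\label{single}
\dd Z=(AZ+Cw)\dd t+(DZ+Fw)\dd W,\qquad Z_0=z.
\end{equation}
The standard estimate for this equation is
\begin{equation}\label{std}
\E|Z_t|^2\le Ke^{Kt}\Big(|z|^2+\E\int_0^t|w_s|^2\dd s\Big).
\end{equation}

\begin{lemma}\label{basic}
(1) For every $q\in\R$, we have $\E\|X_t\|_2^q\le e^{K_qt}\|x\|_2^q$. Moreover, $\sup_{s\le t}|\log(\|X_s\|_2/\|x\|_2)|$ has $L^2$ norm at most $K(1+t)$.

(2) For every $j$,
\begin{gather*}
\|U^j_t-\E U^j_t\|_{L^4}\le Ke^{Kt}\|x\|_2/N,\qquad\|U^j_t\|_{L^4}\le Ke^{Kt}\|x\|_1/N,\\
\|X^j_t\|_{L^2}\le Ke^{Kt}(|x^j|+\|x\|_1/N).
\end{gather*}

(3) $\E\|U_t\|_2^2+\sum_j\E|X^j_t-\Phi^j_tx^j|^2\le Ke^{Kt}\chi(x)^2/N$.

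(4) Suppose $\mathrm s(A+\lambda C)<0$ on $\Sigma$. Then there is a seminorm $\beta$ with $c\beta(x)\le\sqrt N\|G_Nx\|_2\le\beta(x)$ and
\[
\|\beta(X_t)\|_{L^2}\le(1-c)\beta(x)+Ke^{Kt}\|x\|_2,\qquad t\ge1.
\]
\end{lemma}

\begin{proof}
We have $\|\mathbf AX\|_2+\|\xi\|_2\le K\|X\|_2$. By It\^o's formula, $\log\|X_t\|_2$ has drift and volatility bounded by $K$, which gives (1). The first two bounds in (2) follow from \eqref{kernel}, \eqref{voc}, (1) and the Burkholder--Davis--Gundy inequality. The third follows from \eqref{std}.

Since $\E U_t=e^{t\mathbf A}G_Nx$, the first bound in (2) gives the estimate of $\E\|U_t\|_2^2$ in (3). The process $X^j-\Phi^jx^j$ solves \eqref{single} with $z=0$ and $w=U^j$, so \eqref{std} gives the rest of (3).

For (4), diagonalize $G_N$. Since $\Sigma$ is compact, there is $\omega>0$ with $\|e^{t\mathbf A}G_Nx\|_2\le Ke^{-\omega t}\|G_Nx\|_2$. Put $\beta(x)=\sqrt N\sup_{t\ge0}e^{\omega t}\|e^{t\mathbf A}G_Nx\|_2$. Then $\beta(\E X_t)\le e^{-\omega t}\beta(x)$, and $\|\beta(X_t-\E X_t)\|_{L^2}\le Ke^{Kt}\|x\|_2$ by (2).
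\end{proof}

Next we measure how much randomness an input creates in a follower, whatever the follower's current state. For deterministic $w\in L^2(0,1;\R^n)$ define
\[
\sd(w):=\min_{z\in\R^n}\|D\,\E Z^{z,w}+Fw\|_{L^2(0,1)}.
\]
This is the distance from a linear image of $w$ to a fixed subspace. It is therefore a Hilbertian seminorm, and $\sd(w)\le K\|w\|_{L^2(0,1)}$. We apply it to random inputs path by path, and set
\begin{equation}\label{Dk}
\cD_k:=\|U_k\|_2+\sum_j\sd(U^j_{k+\cdot})\le K\sqrt N\sup_{k\le t\le k+1}\|X_t\|_2,\qquad k=0,1,\dots.
\end{equation}

\begin{lemma}\label{disp}
(1) If $w$ is deterministic and $Z,Z'$ are independent copies of $Z^{z,w}$, then $\E|Z_1-Z_1'|\ge c\,\sd(w)$.

(2) There is $c_0\in(0,1)$ such that $\PP(\cD_k\ge c_0\|X_k\|_2\mid\cF_k)\ge c_0$.
\end{lemma}

\begin{proof}
(1) Let $f=D\,\E Z+Fw$ and $\tilde Z=Z-\E Z$. Then $\tilde Z_t=\int_0^te^{(t-s)A}(D\tilde Z_s+f_s)\dd W_s$. This gives $\|\tilde Z_1\|_{L^4}\le K\|f\|_{L^2(0,1)}$. Since $\tilde Z$ is centered, it also gives $\|\tilde Z_1\|_{L^2}\ge c\|f\|_{L^2(0,1)}$. By the inequalities of Jensen and H\"older,
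\[
\E|Z_1-Z_1'|\ge\|\tilde Z_1\|_{L^1}\ge\|\tilde Z_1\|_{L^2}^3/\|\tilde Z_1\|_{L^4}^2\ge c\,\sd(w).
\]

(2) Take $k=0$ and $\|x\|_2=1$. Let $h\in(0,\frac14)$ be a small constant. We may assume $\|G_Nx\|_2\le h$, since otherwise $\cD_0\ge h$. Put $\tilde U^j=U^j-\E U^j$. By \eqref{voc} and It\^o's isometry,
\[
\E\,\sd(\tilde U^j)^2=\sum_i\int_0^1\E\,\sd(w^{ji}_s)^2\dd s,\qquad w^{ji}_s(t):=\mathbf 1_{t>s}\Gamma^{ji}(t-s)\xi^i_s.
\]
Write $\mathcal Tw=D\,\E Z^{0,w}+Fw$, so that $\sd(w)=\min_z\|\mathcal Tw+De^{\cdot A}z\|_{L^2(0,1)}$. If $w$ vanishes on $[0,\frac12]$, the last norm is at least $c|z|$, because $D$ is invertible. It is also at least $\|\mathcal Tw\|_{L^2(0,1)}-K|z|$. Hence $\sd(w)\ge c\|\mathcal Tw\|_{L^2(0,1)}$ for such $w$.

Let $s\in[\frac12,\frac34]$ and $t\in(s,s+h)$. By \eqref{kernel},
\[
\mathcal Tw^{ji}_s(t)=\begin{cases}g_{ji}F\xi^i_s+O(h|\xi^i_s|/N),&F\ne0,\\(t-s)\big[g_{ji}DC\xi^i_s+O(h|\xi^i_s|/N)\big],&F=0.\end{cases}
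\]
Put $L=F$ in the first case and $L=DC$ in the second. Then $LD\ne0$ by (S3). By (S1), for each $i$ at least $\delta N/2$ indices $j$ have $g_{ji}\ge\delta/(2N)$. For these indices, $N\sd(w^{ji}_s)\ge c_h(|L\xi^i_s|-Kh|\xi^i_s|)$, with $K$ independent of $h$. Therefore
\[
\Big(N\sum_j\E\,\sd(\tilde U^j)^2\Big)^{1/2}\ge c_h\bigg[\Big(\sum_i\int_{1/2}^{3/4}\E|L\xi^i_s|^2\dd s\Big)^{1/2}-Kh\bigg].
\]
By Lemma \ref{basic}(3), replacing $\xi^i_s$ by $D\Phi^i_sx^i$ changes the bracket by at most $K(h+N^{-1/2})$. By Lemma \ref{moments}(1), the bracket is thus at least $c$ if $h$ is small. Fix such an $h$.

Consider $N\sd(\tilde U^j)$ with $j$ chosen uniformly at random. Its second moment is at least $c$, and its fourth moment is at most $K$ by Lemma \ref{basic}(2). H\"older's inequality gives $\E\sum_j\sd(\tilde U^j)\ge c$. If $U'$ is an independent copy of $U$, then $\sum_j\sd(U^j-U'^j)$ has mean at least $c$ and second moment at most $K$. The Paley--Zygmund inequality and the triangle inequality complete the proof.
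\end{proof}

Small followers barely affect the aggregate. They are therefore almost independent once the noise of the others is fixed.

\begin{lemma}\label{decouple}
Let $\|x\|_1\le R$, $J_0=\{j:|x^j|\le R/N\}$ and $\cG=\sigma(W^i:i\notin J_0)$. There is an adapted, $\cG$-measurable process $\bar U$ with the following property. For $j\in J_0$, let $\hat X^j$ solve \eqref{single} with $z=x^j$, $w=\bar U^j$ and $W=W^j$. Then
\[
\|U^j_t-\bar U^j_t\|_{L^2}+\|X^j_t-\hat X^j_t\|_{L^2}\le Ke^{Kt}RN^{-3/2}.
\]
\end{lemma}

\begin{proof}
Let $\bar X$ solve \eqref{SDE} with the terms in $\dd W^i$, $i\in J_0$, deleted, and put $\bar U=G_N\bar X$. The difference $\Delta=X-\bar X$ starts at zero and has drift $\mathbf A\Delta$. Its diffusion coefficients are $\zeta^i=\xi^i$ for $i\in J_0$, and $\zeta^i=(D\Delta+FG_N\Delta)^i$ otherwise. By Lemma \ref{basic}(2), $\sum_{i\in J_0}\E|\xi^i_t|^2\le Ke^{Kt}R^2/N$. Gronwall's inequality gives a bound of the same form for $\E\|\Delta_t\|_2^2$ and $\E\|\zeta_t\|_2^2$. Now $U^j_t-\bar U^j_t=\sum_i\int_0^t\Gamma^{ji}(t-s)\zeta^i_s\dd W^i_s$, so \eqref{kernel} bounds the first term. The second is bounded by \eqref{std}.
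\end{proof}

The last lemma will reduce an arbitrary initial state to one that is concentrated on a single follower.

\begin{lemma}\label{local}
Let $\|x\|_2=1$ and $h=N^{-6}$. There is an index $j$ with the following property. Let $X'$ be the solution obtained by resampling the increments of $W^j$ on $[0,h]$, and put $\Delta=X_h-X_h'$. With probability at least $1-K/N$, we have $\|\Delta\|_2\ge N^{-5}$ and $\|\Delta\|_1\le2\|\Delta\|_2$.
\end{lemma}

\begin{proof}
By (S3), $\|\xi_0\|_2\ge c$. Choose $j$ with $|\xi^j_0|\ge cN^{-1/2}$. We have $\E\|X_h-x-(\xi^i_0W^i_h)_i\|_2^2\le Kh^2$, and likewise for $X'$. So $\Delta$ is the sum of a main term, equal to $\xi^j_0(W^j_h-W'^j_h)$ in coordinate $j$ and zero elsewhere, and a remainder. With probability at least $1-K/N$, the main term has size at least $cN^{-3/2}\sqrt h=cN^{-9/2}$, and the remainder has $\|\cdot\|_1$ norm at most $Nh=N^{-5}$.
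\end{proof}

\section{Stackelberg-Nash equilibria on finite networks}

\subsection{The followers' problem}

\begin{Ass}[A1]
$Q^f,Q^l\ge0$ and $R^f,R^l>0$. Moreover, $A^l+A^{l\top}+D^{l\top}D^l<\rho\,\mathrm{Id}$, and $(A^f+\lambda C^f)+(A^f+\lambda C^f)^\top+D^{f\top}D^f<\rho\,\mathrm{Id}$ for $|\lambda|\le1$.
\end{Ass}

We use a standard result on infinite-horizon LQ control \cite{SY}. Suppose that the uncontrolled system is mean-square stable, the cost is uniformly convex in the control, and the inhomogeneous terms are deterministic and square integrable. Then the algebraic Riccati equation has a unique stabilizing solution. The unique optimal control is the associated linear feedback plus a deterministic function.

Under (A1), this applies to a follower after multiplying its state and control by $e^{-\rho t/2}$. With $\hat R=R^f+E^{f\top}PE^f$, the Riccati equation is
\[
\rho P=PA^f+A^{f\top}P+D^{f\top}PD^f+Q^{f,11}-\Theta_0^\top\hat R\Theta_0,\qquad\Theta_0:=\hat R^{-1}(B^{f\top}P+E^{f\top}PD^f),
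\]
where $Q^{f,11}$ is the first diagonal block of $Q^f$. Put $\Theta_1:=\hat R^{-1}E^{f\top}PF^f$.

\begin{prp}
Assume (A1). For every control of the leader, every Nash response of the followers has the form
\begin{equation}\label{feedback}
\alpha^{f,u}_t=-\Theta_0X^{f,u}_t-\Theta_1GX^{f,u}_t+\varphi^u_t,
\end{equation}
with $\varphi$ deterministic.
\end{prp}

\begin{proof}
By \cite[Theorem 3.1]{CS1}, applied on each finite horizon, $GX^f$ and $M^f$ are deterministic. So $X^l$ is independent of follower $u$, and affects its choice only through $\E X^l$. The quoted result applies, and we separate the deterministic term $-\Theta_1GX^{f,u}$ from the rest of the offset.
\end{proof}

Formula \eqref{feedback} is the stationary form of the feedback in \cite[Section 4.1]{CS1}. On the network $G_N$, let each follower use it with the observed aggregate $\sum_ig_{ji}X^{f,i}$ and a deterministic offset. The difference of two solutions with the same noise and offsets then solves \eqref{SDE}, with
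\begin{equation}\label{closed}
A=A^f-B^f\Theta_0,\quad C=C^f-B^f\Theta_1,\quad D=D^f-E^f\Theta_0,\quad F=F^f-E^f\Theta_1.
\end{equation}
The leader's control changes only the offsets, so it does not affect $\gamma_N$.

\subsection{Stability of the equilibrium}

In the continuum, a perturbation of the mean profile solves $\dot m=(A+CG)m$. Its maximal growth rate is
\[
\gamma_G:=\max_{\lambda\in\spec G}\mathrm s(A+\lambda C).
\]
We say that the aggregate is stable if $\gamma_G<0$.

\begin{thm}\label{game}
Assume (A1), (S1) and $G_N\to G$. Suppose that the matrices \eqref{closed} satisfy (S2), and satisfy (S3) with $\spec G$ in place of $\Sigma$.

(1) If $\gamma_G<\Lambda(1)$, then \eqref{law} holds.

(2) Let $\gamma_G<0$. If $\Lambda(1)<0$, then $\limsup_N\gamma_N<0$. If $\Lambda(1)\ge0$, then for all large $N$, every fixed nonzero perturbation grows exponentially almost surely.
\end{thm}

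\begin{proof}
The conditions on $\lambda$ are open, so they extend to a compact neighborhood $\Sigma$ of $\spec G$. Part (1), and the case $\Lambda(1)\ge0$ of part (2), now follow from Theorem \ref{main} below.

Let $\gamma_G<0$ and $\Lambda(1)<0$. Choose $p\in(1,2]$ with $\Lambda(p)<0$, and $h\ge1$ with $\E\|\Phi_h\|^p\le2^{-p}$. Put $u_k=(\E\|X_{kh}\|_p^p)^{1/p}$ and $v_k=\|\beta(X_{kh})\|_{L^p}$. By Lemma \ref{basic}(3),(4) and the inequalities $\|x\|_2\le\|x\|_p\le N^{1/p-1/2}\|x\|_2$,
\[
u_{k+1}\le\tfrac12u_k+KN^{1/p-1}(u_k+v_k),\qquad v_{k+1}\le Ku_k+(1-c)v_k.
\]
As $N\to\infty$, the matrix of this recursion tends to a triangular matrix of spectral radius less than one. Hence $\limsup_N\gamma_N<0$.
\end{proof}

\subsection{A game with a critical discount rate}

Identify $\R^2$ with $\mathbb C$, and let each follower have a control $(\alpha_1,\alpha_2)\in\mathbb C^2$. Consider
\begin{gather*}
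\dd X^{f,u}=\big(-X^{f,u}+\alpha^u_1+\tfrac12GX^{f,u}\big)\dd t+\big((2+2\mathrm i)X^{f,u}+\alpha^u_2\big)\dd W^{f,u},\\
\dd X^l=(\alpha^l-X^l)\dd t+\dd W^l.
\end{gather*}
The running costs are $|X^{f,u}-X^l|^2+|\alpha^u|^2$ for the followers and $|M^f-X^l|^2+|\alpha^l|^2$ for the leader. Assumption (A1) holds for $\rho>7$.

\begin{prp}
For every graphon $G$ and every $\rho>7$, this game has a unique Stackelberg-Nash equilibrium, and $\gamma_G<-\frac12$. Let $G_N\to G$ satisfy (S1), and put $\rho_*=5\cdot2^{2/3}\approx7.94$. For all large $N$, we have $\gamma_N<0$ if $\rho<\rho_*$, and $\gamma_N>0$ if $\rho\ge\rho_*$. At $\rho=\rho_*$,
\[
\gamma_N=2^{1/3}\,\frac{\log\log\log N+O(1)}{\log N}.
\]
\end{prp}

\begin{proof}
The Riccati solution is the scalar $P>0$ determined by $\rho=1/P-2-P+8/(1+P)$. It decreases in $\rho$. Against an aggregate $z$, a follower plays $\alpha_1=-PX+\varphi$ and $\alpha_2=-P(2+2\mathrm i)X/(1+P)$. The offset $\varphi$ and the mean state $m$ solve
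\[
\dot\varphi=(\rho+1+P)\varphi-\E X^l+\tfrac12Pz,\qquad\dot m=-(1+P)m+\varphi+\tfrac12z.
\]
In $L^2(e^{-\rho t}\dd t)$, both solution operators have norm at most $(\rho/2+1+P)^{-1}$. Hence $z\mapsto Gm$ is a contraction. The Nash response is therefore unique, and it is a continuous affine function of $\alpha^l$. The leader's cost is then continuous and uniformly convex, so it has a unique minimizer.

The closed loop has $A=-(1+P)$, $C=\frac12$, $D=(2+2\mathrm i)/(1+P)$ and $F=0$. Thus $\gamma_G\le-\frac12-P$. The map $D$ preserves no real line. Since $D^2$ is purely imaginary, $\log\|\Phi_t\|=-(1+P)t+2W_t/(1+P)$, and
\[
\Lambda(p)=-(1+P)p+\frac{2p^2}{(1+P)^2}.
\]
So (S2) and (S3) hold, and $\Lambda(1)$ increases in $\rho$. It vanishes when $1+P=2^{1/3}$, that is, when $\rho=\rho_*$. At that point $H=2^{1/3}$. Theorem \ref{game} gives the result.
\end{proof}

\section{The growth rate of graphon-aggregated SDEs}

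\subsection{The main result}

\begin{thm}\label{main}
Assume (S1)--(S4). There are $K$ and $N_0$ such that, for $N\ge N_0$ and every initial state $x\ne0$, the solution of \eqref{SDE} satisfies almost surely
\begin{align}
\limsup_{t\to\infty}\frac1t\log\|X_t\|_2&\le\Lambda(1)+H\,\frac{\log\log\log N+K}{\log N},\label{upper}\\
\liminf_{t\to\infty}\frac1t\log\|X_t\|_2&\ge\Lambda(1)+H\,\frac{\log\log\log N-K}{\log N}.\label{lower}
\end{align}
In particular, \eqref{law} holds.
\end{thm}

Replacing $A$ by $A-\Lambda(1)\mathrm{Id}$ multiplies solutions by $e^{-\Lambda(1)t}$ and preserves $H$ and (S1)--(S4). We may thus assume $\Lambda(1)=0$. Then $\Lambda<0$ on $(0,1)$ and $\Lambda>0$ on $(1,\infty)$, and Lemma \ref{basic}(4) applies.

Both bounds are proved by restarting the equation after periods whose length is bounded for fixed $N$. By Lemma \ref{basic}(1), the oscillation of $\log\|X_t\|_2$ over a period has bounded conditional second moment. So the strong law for martingale differences applies to the increments, and the oscillation over the $k$-th period is $o(k)$ almost surely.

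\subsection{The upper bound}

The proof uses a Lyapunov function that is slightly concave in each follower's size. The concavity pays for the noise that large followers feed into the aggregate.

Choose an integer $h\ge1$ such that, for all $p\in[1,\frac43]$ and $v\ne0$, the variable
\[
Y=e^{-h\Lambda(p)}\psi_p(\Phi_hv)^p/\psi_p(v)^p
\]
satisfies $\E\sqrt Y\le\frac12$. This is possible by Lemma \ref{moments}, since $\Lambda(p/2)\le-c$ and $\Lambda(p)\ge0$. Then $\E Y=1$ and $\PP(Y\le\frac9{16})\ge\frac13$. With constants $K_1,K_2$ to be chosen, put
\[
p=1+\frac{\log\log\tau+K_2}{\tau},\quad\varepsilon=N^{1-p}=\frac{e^{-K_2}}{\log\tau},\quad\gamma=\frac{\Lambda(p)}p,\quad\eta=\frac1{4\log(1+2\tau)}.
\]
Define a concave $C^1$ function $f$ by $f(0)=0$, $f'(0)=1$ and
\[
f''(y)=-\frac{\eta}{\sqrt y+y}\,\mathbf 1_{y<4\tau^2}.
\]
Then $\frac12\le f'\le1$. Set
\[
V(x):=\sum_jf\big(\psi_p(x^j)^p\big)+K_1\varepsilon\beta(x).
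\]

\begin{lemma}\label{drift}
The constants $K_1,K_2$ can be chosen so that $\E V(e^{-\gamma h}X_h)\le V(x)+1$ whenever $V(x)\le\tau^2$.
\end{lemma}

\begin{proof}
Write $e^{-\gamma h}X^j_h=z^j+\zeta^j$, where $z^j=e^{-\gamma h}\Phi^j_hx^j$. Put $y_j=\psi_p(x^j)^p\le2\tau^2$. Then $\psi_p(z^j)^p=y_jY$, with $Y$ as above. The graph of $f$ lies below its tangent at $y_j$. On $\{Y\le\frac9{16}\}$ the gap at $y_jY$ is at least $cy_j^2|f''(y_j)|$. Since $\E Y=1$ and $p\le\frac43$,
\[
\E f(\psi_p(z^j)^p)\le f(y_j)-c\eta\min(y_j^{3/2},y_j)\le f(y_j)-c\eta\min(|x^j|^2,|x^j|).
\]
Separating the coordinates with $|x^j|\le1$ from the others shows that
\[
\sum_j\min(|x^j|^2,|x^j|)\ge\|x\|_2-1.
\]

By Lemma \ref{basic}(3), $(\E\|\zeta\|_p^p)^{1/p}\le KN^{1/p-1}\chi(x)=K\varepsilon^{1/p}\chi(x)$. Since $0\le f'\le1$, H\"older's inequality gives
\begin{align*}
\sum_j\E\big[f(\psi_p(z^j+\zeta^j)^p)-f(\psi_p(z^j)^p)\big]&\le K\sum_j\E\big[|\zeta^j|(|z^j|+|\zeta^j|)^{p-1}\big]\\
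&\le K\varepsilon^{1/p}\chi(x)\big(\|x\|_p+\chi(x)\big)^{p-1}.
\end{align*}
For large $N$, the condition $V(x)\le\tau^2$ implies $\|x\|_p+\chi(x)\le\tau^3$. Moreover, $\tau^{3(p-1)}\to1$ and $\varepsilon^{1/p-1}\to1$. The last display is therefore at most $K\varepsilon(\|x\|_2+\beta(x))$, with $K$ independent of $K_1$ and $K_2$.

Together with Lemma \ref{basic}(4), this yields
\[
\E V(e^{-\gamma h}X_h)-V(x)\le c\eta+\big[K(1+K_1)\varepsilon-c\eta\big]\|x\|_2+(K-cK_1)\varepsilon\beta(x).
\]
Choose $K_1$ to make the last coefficient negative. Since $\varepsilon/\eta\le Ke^{-K_2}$, we can then choose $K_2$ to make the bracket negative.
\end{proof}

\begin{proof}[Proof of \eqref{upper}]
Let $\nu(x)=\|x\|_p+\varepsilon\beta(x)$. This is a norm with $\nu\le K(1+V)$, and $V\le K$ on $\{\nu=1\}$. Start from $\nu(x)=1$ and put $\tilde X_k=e^{-\gamma hk}X_{hk}$. Let $\vartheta$ be the minimum of $\lfloor\tau^2/4\rfloor$ and the first $k$ with $V(\tilde X_k)>\tau^2$.

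Lemma \ref{drift} and optional stopping give $\E V(\tilde X_\vartheta)\le\tau^2/2$. So the level $\tau^2$ is exceeded with probability at most $\frac12$. It follows that
\[
\E\vartheta\ge c\tau^2,\qquad\E\log\nu(\tilde X_\vartheta)\le K\log\tau.
\]
Normalize $\tilde X_\vartheta$ and repeat. The strong law gives
\[
\limsup_{t\to\infty}\frac1t\log\|X_t\|_2\le\gamma+\frac{K\log\tau}{\tau^2}.
\]
Since $\gamma=H(p-1)+O((p-1)^2)$, this proves \eqref{upper}.
\end{proof}

\subsection{The lower bound}

We follow one cycle of the mechanism described in the introduction, in four lemmas. Fix $\kappa>0$ with $\Lambda(\frac12)\le-2\kappa$.

The first lemma says that inputs received at different times add up in $L^1$, whatever their signs. It is an analogue of Lata{\l}a's inequality for linear combinations of products of independent scalar variables \cite{Lat}.

\begin{lemma}\label{add}
There is an event $\cE$, determined by $W$ on $[0,2\ell]$, such that $\PP(\cE)\le Ke^{-\kappa\ell}$ and
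\[
\E\big[|Z^{z,w}_{2\ell}|\mathbf 1_\cE\big]\ge c\sum_{k<\ell}\sd(w_{k+\cdot})
\]
for all $z\in\R^n$ and all deterministic $w\in L^2(0,2\ell;\R^n)$.
\end{lemma}

\begin{proof}
For a large constant $R$ and $0\le k<\ell$, define
\begin{align*}
\cE_k^-&=\{\|\Phi_{k,s}\|\le Re^{-\kappa(k-s)}\text{ for }s=0,\dots,k\},\\
\cE_k^+&=\{\|\Phi_{t,k+1}\|\ge R^{-1}e^{\kappa(t-k-1)}\text{ for }t=k+1,\dots,2\ell\}.
\end{align*}
By Lemma \ref{moments}(2), $\E\|\Phi_u\|\le K$ and $\E\|\Phi_u\|^{1/2}\le Ke^{-2\kappa u}$. Summing over the time at which a condition fails, we obtain
\[
\PP((\cE_k^-)^c)+\E\big[\|\Phi_{2\ell,k+1}\|\mathbf 1_{(\cE_k^+)^c}\big]\le K\sum_{u\ge0}R^{-1/2}e^{\kappa u/2}\E\|\Phi_u\|^{1/2}\le KR^{-1/2}.
\]
Since $\E|\Phi_{2\ell,k+1}v|\ge c|v|$, we can fix $R$ so that
\begin{equation}\label{pm}
\PP(\cE_k^-)\ge\tfrac12,\qquad\E\big[|\Phi_{2\ell,k+1}v|\mathbf 1_{\cE_k^+}\big]\ge c|v|\quad\text{for all }v.
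\end{equation}

Let $\cE_k=\cE_k^-\cap\cE_k^+$ and $\cE=\bigcup_{k<\ell}\cE_k$. Markov's inequality gives $\PP(\cE_k^+)\le Ke^{-\kappa(2\ell-k)}$, so $\PP(\cE)\le Ke^{-\kappa\ell}$. Suppose that $\cE_k$ and $\cE_{k'}$ both occur, with $u=k'-k-1\ge0$. Then $R^{-1}e^{\kappa u}\le\|\Phi_{k',k+1}\|\le Re^{-\kappa u}$, which bounds $u$. Hence $\sum_k\mathbf 1_{\cE_k}\le K\mathbf 1_\cE$.

Fix $k$, and let $Z'$ be obtained from $Z=Z^{z,w}$ by resampling the increments of $W$ on $[k,k+1]$. This does not change $\cE_k$. The later inputs cancel in the difference, so $Z_{2\ell}-Z'_{2\ell}=\Phi_{2\ell,k+1}(Z_{k+1}-Z'_{k+1})$. By \eqref{pm}, and by Lemma \ref{disp}(1) applied given the past at time $k$,
\[
2\E\big[|Z_{2\ell}|\mathbf 1_{\cE_k}\big]\ge\E\big[|Z_{2\ell}-Z'_{2\ell}|\mathbf 1_{\cE_k}\big]\ge c\,\E\big[|Z_{k+1}-Z'_{k+1}|\mathbf 1_{\cE_k^-}\big]\ge c\,\sd(w_{k+\cdot}).
\]
Summing over $k$ completes the proof.
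\end{proof}

\begin{dfn}
Given constants $c_3$ and $K_3$, a state $x$ is called seeded if there is a set $J$ of followers such that
\[
|J|\le e^{-\kappa\ell/2}N,\qquad\frac1N\le|x^j|\le\frac{e^{K_3\ell}}N\quad(j\in J),\qquad c_3\le\sum_{j\in J}|x^j|\le2c_3.
\]
\end{dfn}

\begin{lemma}\label{seed}
There are $c_3,K_3>0$ such that, whenever $\|x\|_1\le e^\ell$,
\[
\PP\Big(\sum_{k<\ell}\cD_k\ge1\text{ and }X_{2\ell}\text{ is not seeded}\Big)\le Ke^{-c\ell}.
\]
\end{lemma}

\begin{proof}
Call a random variable negligible if its $L^1$ norm is at most $Ke^{-\ell}$. By Lemma \ref{basic}(2), there is $K'$ such that $\sum_{k<\ell}\E\,\sd(U^j_{k+\cdot})\le e^{K'\ell}/N$ for every $j$. Apply Lemma \ref{decouple} with $R=e^{(K'+2)\ell}$.

At most $Ne^\ell/R$ indices lie outside $J_0$, so their contribution to $\sum_{k<\ell}\cD_k$ is negligible. The terms $\|U_k\|_2$, and the total error from replacing $U^j$ by $\bar U^j$ for $j\in J_0$, have $L^1$ norm at most $e^{K\ell}N^{-1/2}$. They are negligible too. Thus, up to a negligible term,
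\[
\sum_{k<\ell}\cD_k=\sum_{j\in J_0}\sum_{k<\ell}\sd(\bar U^j_{k+\cdot}).
\]

Let $\cE^j$ be the event of Lemma \ref{add} for $W^j$, and put $Y_j=|\hat X^j_{2\ell}|\mathbf 1_{\cE^j}$ for $j\in J_0$. Given $\cG$, the inputs $\bar U^j$ are deterministic and the $Y_j$ are independent. Lemma \ref{add} gives $\E[Y_j\mid\cG]\ge c\sum_{k<\ell}\sd(\bar U^j_{k+\cdot})$. Since $\sum_j\E Y_j^2\le e^{K\ell}/N$, the sum $\sum_j(Y_j-\E[Y_j\mid\cG])$ is negligible. So is $\sum_{j\in J_0}|X^j_{2\ell}-\hat X^j_{2\ell}|$. With $J'=\{j\in J_0:\cE^j\text{ occurs}\}$, we conclude that, up to a negligible term,
\[
\sum_{j\in J'}|X^j_{2\ell}|\ge c\sum_{k<\ell}\cD_k.
\]

By Markov's inequality, $|J'|\le e^{-\kappa\ell/2}N$ with probability at least $1-Ke^{-\kappa\ell/2}$. In that case, the terms smaller than $1/N$ contribute at most $e^{-\kappa\ell/2}$ to the left side. The terms larger than $e^{K_3\ell}/N$ have expected sum at most $Ne^{-K_3\ell}\sum_{j\in J_0}\E|X^j_{2\ell}|^2$, which is negligible for large $K_3$.

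Discard both kinds of terms. On $\{\sum_{k<\ell}\cD_k\ge1\}$, the remaining sum is at least a constant $c_3$, except on an event of probability $Ke^{-c\ell}$. Each remaining term is $o(1)$, so some subset has its sum in $[c_3,2c_3]$.
\end{proof}

The factor $\log\tau$ is gained in the next lemma. Put $\theta:=\tau^{-a/8}$, with $a$ from Lemma \ref{anti}.

\begin{lemma}\label{spikes}
There are $c_4,K_4>0$ with the following property. Let $\cB=\{k\in\mathbb Z:|k-\tau/H|\le K_4\ell\}$. For every fixed $M$, all large $N$ and every seeded $x$,
\[
\PP\Big(\max_{k\le\max\cB}\|X_k\|_1\le\tau^M\text{ and }\sum_{k\in\cB}\min(\|X_k\|_2,\theta)<c_4\log\tau\Big)\le\tau^{-20}.
\]
\end{lemma}

\begin{proof}
For $j\in J$ let $Z^j_k=\Phi^j_kx^j$, $y_j=\psi(x^j)$ and $\Q_j=\Q_{x^j}$. The processes $Z^j$ are independent, and $c\le\sum_{j\in J}y_j\le K$. Let $T_j$ be the first integer $k$ with $\psi(Z^j_k)\ge\theta^2$. In terms of the walk $S$ of Section 2.2, this is the first passage time above $\log(\theta^2/y_j)=\tau+O(\ell)$.

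{\it Step 1: one follower under $\Q_j$.} By \eqref{laplace} with $z=\pm\tau^{-1/2}$,
\[
\Q_j(|S_k-Hk|>\ell)\le Ke^{-\tau^{1/4}},\qquad k\le2\tau/H.
\]
Let $\cB_0=\{k\in\mathbb Z:|k-\tau/H|\le(K_4-1)\ell\}$. If $K_4$ is large, then $\Q_j(T_j\in\cB_0)\to1$ uniformly in $j$ and $x$.

The steps of $S$ have uniformly bounded exponential moments of every positive order. Hence, with $\Q_j$-probability at least $1-1/\tau$, no step before time $2\tau/H$ exceeds $\frac14\log(1/\theta)$. On that event, $T_j\in\cB_0$ implies $\theta^2\le\psi(Z^j_{T_j})\le\theta^{7/4}$. Lemma \ref{anti} now gives
\begin{equation}\label{hit}
\Q_j(T_j=k)\le K\tau^{-a}\log\tau,\qquad k\in\cB_0.
\end{equation}
Put $l_0=\lfloor\log(1/\theta)/(2\Lambda(2))\rfloor$, which is of order $\log\tau$. Suppose $\psi(Z^j_{T_j})\le\theta^{7/4}$ and $i<l_0$. By \eqref{laplace} with $z=1$, the conditional $\Q_j$-probability of $\psi(Z^j_{T_j+i})>\theta$ is at most $K\theta^{3/4}e^{i\Lambda(2)}\le K\theta^{1/4}$. Therefore
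\begin{equation}\label{stay}
\Q_j\big(T_j\in\cB_0,\ \psi(Z^j_{T_j+i})\le\theta\big)\ge\tfrac12,\qquad0\le i<l_0.
\end{equation}

{\it Step 2: the total size of the excursions.} Define
\[
Y_j=\mathbf 1_{T_j\in\cB_0}\sum_{i<l_0}\min\big(\psi(Z^j_{T_j+i}),\theta\big).
\]
Changing measure at time $T_j+i$ and using \eqref{stay}, we get $\E Y_j\ge y_jl_0/2$. The $Y_j$ are independent and take values in $[0,l_0\theta]$. By Chernoff's bound, $\sum_jY_j\ge cl_0$ with probability at least $1-e^{-c/\theta}$.

{\it Step 3: few excursions overlap.} Call $j$ active at time $k$ if $T_j\in\cB_0$ and $T_j\le k<T_j+l_0$. This can happen only for $k\in\cB$. We have $\PP(T_j=k)\le y_j\theta^{-2}\Q_j(T_j=k)$. By \eqref{hit}, the expected number of followers active at a given time is at most $Kl_0\theta^{-2}\tau^{-a}\log\tau\le\tau^{-a/2}$.

By independence, the probability that $q$ or more are active at that time is at most $\tau^{-aq/2}$. Take $q=\lceil44/a\rceil$ and sum over $k\in\cB$. With Step 2, we obtain
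\[
q\sum_{k\in\cB}\min\Big(\max_{j\in J}\psi(Z^j_k),\theta\Big)\ge\sum_jY_j\ge c\log\tau,
\]
except on an event of probability at most $\tau^{-21}$.

{\it Step 4: the coupling has little effect on $J$.} Let $\Delta_k=\sum_{j\in J}\psi(X^j_k-Z^j_k)$. By Lemmas \ref{moments}(3) and \ref{basic}(3) and the Cauchy--Schwarz inequality,
\[
\E[\Delta_{k+1}\mid\cF_k]\le\Delta_k+K(|J|/N)^{1/2}\|X_k\|_1.
\]
So the expectation of $\Delta_k$ on $\{\max_{i<k}\|X_i\|_1\le\tau^M\}$ is at most $Kk\tau^Me^{-\kappa\ell/4}$. The probability that $\max_{k\le\max\cB}\|X_k\|_1\le\tau^M$ and $\sum_{k\in\cB}\Delta_k>1$ is thus at most $e^{-c\ell}$. Since $\max_{j\in J}\psi(Z^j_k)\le K\|X_k\|_2+\Delta_k$, the lemma follows from Step 3.
\end{proof}

We measure progress by the stopping times
\[
\sigma(m):=\min\Big\{k\ge1:\sum_{(k-\ell)^+\le i<k}\cD_i\ge m\Big\},\qquad m>0.
\]

\begin{lemma}\label{cycle}
There is $c_5>0$ with the following property. Put $m_*=c_5\log\tau$ and $T_*=\tau/H+(K_4+3)\ell$. For every fixed $M_0$, all large $N$ and all $x$ with $\|x\|_1\le\tau^{M_0}$,
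\[
\PP\big(\sigma(1)\le\tau^3\text{ and }\sigma(m_*)>\sigma(1)+T_*\big)\le\tau^{-10}.
\]
\end{lemma}

\begin{proof}
Write $r_k=\|X_k\|_2$. We take $c_5\le1$ and fix it in Step 3.

{\it Step 1: the state is controlled before $\sigma(m_*)$.} By Lemma \ref{basic}(1) and Jensen's inequality, there is $q\in(0,1)$ with $\E[r_{k+1}^{2q}\mid\cF_k]\le r_k^{2q}/(1-c_0)$. If $c_0r_k\ge m_*$, Lemma \ref{disp}(2) and the Cauchy--Schwarz inequality give
\[
\E\big[r_{k+1}^q\mathbf 1_{\cD_k<m_*}\mid\cF_k\big]\le r_k^q.
\]
If $c_0r_k<m_*$, the left side is at most $K\log\tau$. Since $k+1<\sigma(m_*)$ implies $\cD_k<m_*$, induction gives $\E[r_k^q\mathbf 1_{k<\sigma(m_*)}]\le r_0^q+Kk\log\tau$. Choose $M'$ large. Then, with probability at least $1-\tau^{-11}$, we have $r_k\le\tau^{M'}$ for all $k<\min(\sigma(m_*),2\tau^3)$.

Next let $V_1(x)=\sum_j\psi(x^j)+K'\beta(x)$, which is comparable to $\|x\|_1$. If $K'$ is large, Lemmas \ref{moments}(3) and \ref{basic}(3),(4) give $\E[V_1(X_{k+1})\mid\cF_k]\le V_1(X_k)+Kr_k$. The expectation of $\|X_k\|_1$ on $\{\max_{i<k}r_i\le\tau^{M'}\}$ is therefore at most $K(\tau^{M_0}+k\tau^{M'})$. For large $M$, it follows that with probability at least $1-2\tau^{-11}$,
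\begin{equation}\label{apriori}
\|X_k\|_1\le\tau^M\qquad\text{for all }k<\min(\sigma(m_*),2\tau^3).
\end{equation}

{\it Step 2: excursions feed the aggregate.} By Lemma \ref{disp}(2) and the inequality $1-e^{-u}\ge u/2$ on $[0,1]$,
\[
\E\big[e^{-\cD_k/\theta}\mid\cF_k\big]\le\exp\big(-c_0^2\min(r_k,\theta)/(2\theta)\big).
\]
Let $\cB'$ be a deterministic interval of integers. Markov's inequality for the resulting exponential supermartingale shows that, with probability at least $1-e^{-1/\theta}$,
\begin{equation}\label{feed}
\sum_{k\in\cB'}\cD_k\ge\frac{c_0^2}2\sum_{k\in\cB'}\min(r_k,\theta)-1.
\end{equation}

{\it Step 3: one cycle.} For each integer $0\le s\le\tau^3$, use the Markov property to apply Lemma \ref{seed} at time $s$ and Lemma \ref{spikes} at time $s+2\ell$. Apply also \eqref{feed} to $\cB'=s+2\ell+\cB$. All the exceptional events, together with that of \eqref{apriori}, have total probability at most $\tau^{-10}$.

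Outside these events, suppose that $\sigma(1)\le\tau^3$ and $\sigma(m_*)>\sigma(1)+T_*$. Take $s=(\sigma(1)-\ell)^+$. Then $1+\max\cB'\le\sigma(1)+T_*$, so \eqref{apriori} covers all times up to $\max\cB'$. Since $\sum_{s\le k<s+\ell}\cD_k\ge1$, the state $X_{s+2\ell}$ is seeded. Lemma \ref{spikes} and \eqref{feed} then give
\[
\sum_{k\in\cB'}\cD_k\ge\tfrac12c_0^2c_4\log\tau-1.
\]
The interval $\cB'$ is a union of at most $2K_4+2$ intervals of at most $\ell$ integers each. If $c_5$ is small in terms of $c_0,c_4,K_4$, one of them has sum at least $m_*$. Hence $\sigma(m_*)\le1+\max\cB'$, a contradiction.
\end{proof}

\begin{proof}[Proof of \eqref{lower}]
Suppose first that $\|x\|_2=1$ and $\|x\|_1\le2$. Choose $k_0=O(\log\tau)$ with $(1-c_0)^{k_0}\le\tau^{-10}$. By Lemma \ref{disp}(2), with probability at least $1-\tau^{-10}$ there is $k<k_0$ with $\cD_k\ge c_0\|X_k\|_2$. By Lemma \ref{basic}(1) with $q=-2$, there is $M$ such that $\min_{k<k_0}\|X_k\|_2\ge\tau^{-M}$ with probability at least $1-\tau^{-10}$. On both events, $\sigma(m_0)\le k_0$ for $m_0:=c_0\tau^{-M}$.

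Put $i_0=\lceil\tau\rceil$ and $m_i=m_0m_*^i$. Apply Lemma \ref{cycle} to each solution $X/m_i$, $i<i_0$, with $M_0=M+1$. By induction on $i$,
\[
\PP\big(\sigma(m_{i_0})\le k_0+i_0T_*\big)\ge1-2\tau^{-9}.
\]
On this event, \eqref{Dk} yields
\begin{equation}\label{run}
\sup_{t\le k_0+i_0T_*}\|X_t\|_2\ge\frac{m_{i_0}}{K\ell\sqrt N}\ge\frac{2m_*^{i_0}}N.
\end{equation}

Now let $x$ be any state with $\|x\|_2=1$. Put
\[
T_0=1+k_0+i_0T_*,\qquad g=i_0\log m_*-6\tau.
\]
Call a solution slow if $\sup_{t\le T_0}\|X_t\|_2<e^g$. Let $X'$ be as in Lemma \ref{local}. After the resampled interval, $X-X'$ solves \eqref{SDE} from $\Delta$. By that lemma and \eqref{run}, $\sup_{t\le T_0}\|X_t-X'_t\|_2\ge2e^g$ with probability at least $1-\tau^{-8}$. Given all the noise that is not resampled, $X$ and $X'$ are independent and identically distributed. Jensen's inequality therefore gives
\[
\PP(X\text{ is slow})^2\le\PP(X\text{ and }X'\text{ are both slow})\le\tau^{-8}.
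\]

Let $\vartheta$ be the minimum of $T_0$ and the first time at which $\|X_t\|_2\ge e^g$. Since $T_0\le K\tau^2$, Lemma \ref{basic}(1) and the Cauchy--Schwarz inequality give
\[
\E\log\|X_\vartheta\|_2\ge(1-\tau^{-4})g-K\tau^{-2}(1+T_0)\ge g-K>0.
\]
This bound is uniform in $x$. Normalize $X_\vartheta$ and repeat. Each period has length at most $T_0$, so the strong law gives
\[
\liminf_{t\to\infty}\frac1t\log\|X_t\|_2\ge\frac{g-K}{T_0}\ge\frac{i_0(\log\log\tau-K)}{i_0(\tau/H+K\ell)}\ge H\,\frac{\log\log\tau-K}\tau.
\]
This proves \eqref{lower}. Applying \eqref{upper} and \eqref{lower} to a basis gives \eqref{law}, and Theorem \ref{main} is proved.
\end{proof}

\subsection{The random multiplier model}

\begin{thm}\label{discrete}
Let $0<\epsilon<1$. Suppose that the real multiplier $\mu$ has a bounded density, that $\E|\mu|^q<\infty$ for all $q\in\R$, and that $|\E\mu|<(1-\epsilon)\E|\mu|$. Put $\bar\mu=|\mu|/\E|\mu|$. Then the top Lyapunov exponent of \eqref{RM} equals
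\[
\log\big((1-\epsilon)\E|\mu|\big)+\E[\bar\mu\log\bar\mu]\,\frac{\log\log\log N+O(1)}{\log N}.
\]
\end{thm}

\begin{proof}
After dividing $v_t$ by $((1-\epsilon)\E|\mu|)^t$, the equation becomes
\[
v^j_{t+1}=\phi^j_t\,\xi^j_t,\qquad\xi^j_t=v^j_t+bu_t,\qquad u_t=\frac1N\sum_iv^i_t,
\]
where $\phi=\mu/\E|\mu|$ and $b=\epsilon/(1-\epsilon)$. Take two steps as the unit of time, so that $X_k=v_{2k}$ and $\Phi_1=\phi_1\phi_0$. Let $g_{ij}=1/N$ and $\psi_p=|\cdot|$. Then $\Lambda(p)=2\log\E|\phi|^p$ is smooth, with $\Lambda(1)=0$, $\Lambda''(1)>0$ and $H=2\E[\bar\mu\log\bar\mu]$.

Sections 5.2 and 5.3 use only linearity, independence of the noise across times and followers, the bound \eqref{Dk}, and Lemmas \ref{moments}(2),(3), \ref{anti} and \ref{basic}--\ref{local}. Lemma \ref{moments}(2),(3) is immediate here, and the proof of Lemma \ref{anti} is unchanged. We verify the rest.

{\it Lemma \ref{basic}.} We have $\|v_t\|_2\le\|\xi_t\|_2\le(1+b)\|v_t\|_2$. The ratio $\|v_{t+1}\|_2^2/\|\xi_t\|_2^2$ is a convex combination of the $|\phi^j_t|^2$, with weights determined by the past. By Jensen's inequality, $\|v_{t+1}\|_2/\|v_t\|_2$ has bounded conditional moments of every real order. This gives (1). Formula \eqref{voc} is replaced by
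\begin{equation}\label{mean}
u_{t+1}=\varrho u_t+\frac1N\sum_j(\phi^j_t-\E\phi)\xi^j_t,\qquad\varrho=(1+b)\E\phi.
\end{equation}
By hypothesis $|\varrho|<1$. Parts (2)--(4) follow from \eqref{mean}, with $\beta(x)=|\sum_jx^j|$.

{\it Lemma \ref{disp}.} An input over one unit of time is a pair $w=(w_0,w_1)$. Put $\sd(w)=|w_1|$, so that \eqref{Dk} holds. A single follower moves from $z$ to $\phi_1Y$, where $Y=\phi_0(z+bw_0)+bw_1$. Since $\phi$ is not constant, $\E|s\phi+s'|\ge c(|s|+|s'|)$ for all real $s,s'$. Applied twice, this shows that two independent copies differ in mean by at least $c\,\E|Y|\ge c|w_1|$. This is (1). For (2), we have $\cD_0\ge N|u_1|$. By \eqref{mean}, $Nu_1$ has variance at least $c\|x\|_2^2$ and fourth central moment at most $K\|x\|_2^4$. Symmetrization and the Paley--Zygmund inequality give (2).

{\it Lemma \ref{decouple}.} Define $\bar v$ by replacing $\phi^j_t$ with $\E\phi$ for $j\in J_0$. The difference $v-\bar v$ solves the same recursion as $\bar v$, with the added terms $(\phi^j_t-\E\phi)\xi^j_t$, $j\in J_0$. These terms are centered and orthogonal, and their total variance is at most $Ke^{Kt}R^2/N$. Hence $\E\|v_t-\bar v_t\|_2^2\le Ke^{Kt}R^2/N$. Subtracting the two versions of \eqref{mean} gives $\|u_t-\bar u_t\|_{L^2}\le Ke^{Kt}RN^{-3/2}$, and the bound for single followers follows.

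{\it Lemma \ref{local}.} Resample $\phi^j_0$ at an index $j$ that maximizes $|\xi^j_0|$. After one step, the difference is supported on $j$. Since $\phi$ has a bounded density, its size is at least $cN^{-3/2}$ with probability at least $1-K/N$.

Thus \eqref{upper} and \eqref{lower} hold per two steps. Dividing by two and undoing the normalization proves the theorem.
\end{proof}

The simulations in \cite{T} use $\epsilon=0.1$ and $\mu=\pm e^\zeta/(1-\epsilon)$. Here $\zeta$ is centered Gaussian with variance $s^2$, and the independent sign is $+$ with probability $0.6$. Theorem \ref{discrete} applies, because $0.2<0.9$. It gives the exponent
\[
\frac{s^2}2\Big(1+\frac{\log\log\log N+O(1)}{\log N}\Big).
\]
Equation (4) of \cite{T} has a constant in place of this numerator. Simulations can hardly distinguish the two, since $\log\log\log10^6<1$.

\section{Concluding remarks}

Under (S1)--(S4), we have found the growth rate of a dense network of followers up to an error $O(1/\log N)$. The leading correction is positive and is determined by one follower's closed loop. It comes from rare excursions of individual followers, which have no effect on the aggregate in the continuum model. As a result, an equilibrium whose followers are exactly critical in first moment is unstable on every sufficiently large network covered by Theorem \ref{game}.

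The results have the following limits. They concern the continuum feedback used on a finite network, not exact equilibria of the $N$-player game. We do not identify the $O(1)$ term, and the bounds are informative only for very large $N$. The correction is not determined when (S4) fails, or for positive multipliers in \eqref{RM}. The proofs also need a dense network and independent noises, so sparse networks and deterministic chaotic maps are not covered.

\end{document}
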